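# A Short Proof of Consistency and Asymptotic Normality for Temporal Motif Estimation under Edge Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal motif is a small, time-ordered pattern of interactions in a graph stream. Its number of occurrences can be estimated by sampling edges and counting the occurrences through each sampled edge. The main theorem of Zhu and Kolaczyk (2022) states that this estimator is consistent and asymptotically normal when the stream is a marked Poisson process on a fixed vertex set. We give a short, elementary proof. Once time is cut into cells of the motif's duration, the theorem follows from one expectation bound and Chebyshev's inequality for a binomial variable. The argument also determines exactly which bounded arrival rates are admissible.

## 1. Introduction

Messages, payments and phone calls are naturally recorded as streams of timestamped edges, and counts of temporal motifs are a standard summary of such data. On long streams these counts are often estimated from a sample, so one needs to know the distribution of the sampling error. When the stream is itself random, the apparent obstacle is that motif counts around nearby edges are dependent. We show that, for Poisson streams, this dependence need not be analyzed.

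### 1.1. Related Work

We use the temporal motifs of Paranjape et al. [7]. Liu et al. [6] estimate their counts by sampling time intervals. Wang et al. [10] introduced the edge sampling estimator studied here and computed its mean and variance. Normal limits for such Horvitz–Thompson estimators are classical in survey sampling [5], and Bhattacharya et al. [2] obtained them for motifs in static networks.

The closest work is that of Zhu and Kolaczyk [11], whose Theorem 3.4 is our subject. Theirs is the only proof of it that we know. They condition on the stream and apply the Chebyshev and Berry–Esseen inequalities. They then argue that, with high probability, all local counts are bounded and the motif count is much larger than the $2/3$ power of the number of edges. This step occupies a separate supplement. It uses expansions of fractional Poisson moments, sharp Poisson moment bounds, a volume estimate and the law of large numbers for U-statistics.

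Another possible route is the normal approximation theory for Poisson U-statistics [9]. That theory rests on Malliavin calculus and Stein's method, and the random normalization would need a separate argument.

### 1.2. Our Contributions and Paper Outline

Our proof compares two quantities: the motif count $C$ and the sum $S_3$ of the cubed local counts. Because local counts are integers, the single ratio $S_3/C^{3/2}$ controls both consistency and normality. For an $l$-edge motif, arrival rate $\lambda$ and horizon $\tau$, we show that $S_3$ has order at most $\lambda^l\tau$ and that $C$ has order at least $\lambda^l\tau$. The first bound is linearity of expectation, and the second involves only disjoint time cells. We never estimate the number of edges, the largest local count or any covariance. The only limit theorem used is Lévy's continuity theorem.

Several ingredients are borrowed. Conditioning on the stream, the two ratios in Lemma 3.1, and bounding a local count by a binomial coefficient all come from [11]. Appendix A is the textbook proof of Lyapunov's theorem (see [3, Section 27]). Cutting a Poisson process into cells is standard in geometric probability [8]. Time windows also appear in [6], in the discussion of existence thresholds in [1], and in the lower bound for the expected count in [11]. Our contribution is the reduction to the two bounds of Lemma 3.3, which replace the whole supplement of [11].

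Section 2 fixes notation, Section 3 states the results, and Section 4 discusses them. The complete proof of the main theorem is in Appendices A–C. Appendix D proves some complements.

## 2. Background

### 2.1. Notation and Definitions

**Definition 2.1 (Temporal graph).** A temporal graph on a vertex set $V$ is a finite list $T=\{(e_i,t_i):1\le i\le m\}$ with $t_1<\dots<t_m$. Each *mark* $e_i$ is an ordered pair of distinct vertices. Marks may repeat.

**Definition 2.2 (Motif and instance [6, 7]).** A $k$-node, $l$-edge $\delta$-temporal motif $H$ consists of a duration $\delta>0$ and a sequence $(h_1,\dots,h_l)$ of directed edges forming a connected loopless multigraph on $k$ vertices. An *instance* of $H$ is a set of $l$ temporal edges of $T$ such that

1. their times span less than $\delta$, and
2. their marks, in time order, are the images of $h_1,\dots,h_l$ under an injection of the vertices of $H$ into $V$.

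### 2.2. The Estimator under Edge Sampling

Let $C$ be the number of instances of $H$ in $T$. Let the *local count* $\eta_i$ be the number of instances containing the $i$th temporal edge, and put $S_r=\sum_i\eta_i^r$. Then $S_1=lC$. Since the $\eta_i$ are nonnegative integers,

$$
C\le S_1\le S_2\le S_3. \tag{2.1}
$$

Fix $p\in(0,1)$, and let $\omega_1,\omega_2,\dots$ be independent Bernoulli$(p)$ variables, independent of $T$. The estimator of [10], its sampling variance and its standardized error are

$$
\hat C=\frac1{pl}\sum_i\omega_i\eta_i,\qquad
\sigma^2=\operatorname{var}(\hat C\mid T)=\frac{1-p}{pl^2}S_2,\qquad
Z=\frac{\hat C-C}{\sigma}.
$$

Note that $E[\hat C\mid T]=C$. When $C=0$, we set the undefined quotients $\hat C/C$ and $Z$ equal to $0$.

### 2.3. Asymptotic Notation

We write $\xrightarrow{p}$ and $\xrightarrow{d}$ for convergence in probability and in distribution, and $\Phi$ for the standard normal distribution function. Constants implied by $O(\cdot)$ do not depend on the horizon $\tau$.

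## 3. Main results

### 3.1. Consistency and CLT for Deterministic Graph Streams

We begin with two bounds in which only the sampling is random.

**Lemma 3.1.** *Let $T$ be a fixed temporal graph with $C>0$. For all $\epsilon>0$ and $s\in\mathbb R$,*

$$
P\Big(\Big|\frac{\hat C}{C}-1\Big|>\epsilon\Big)\le\frac1{p\epsilon^2}\,\frac{S_2}{S_1^2},
\qquad
\big|Ee^{\mathrm isZ}-e^{-s^2/2}\big|\le\frac{|s|^3}{\sqrt{p(1-p)}}\,\frac{S_3}{S_2^{3/2}}.
$$

The proof is in Appendix A. Along a sequence of deterministic streams, $S_2/S_1^2\to0$ therefore gives consistency, and $S_3/S_2^{3/2}\to0$ gives a central limit theorem (CLT). These are Theorems 3.1 and 3.2 of [11].

### 3.2. Consistency and CLT for a Stochastic Graph Stream

Fix a finite vertex set $V$ with $|V|\ge k$, as is necessary for any instance to exist. Let $T(\tau)$ be the random temporal graph in which

1. the times are the points in $(0,\tau]$ of a Poisson process of rate $\lambda>0$, and
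2. the marks are independent of each other and of the times, and are uniform on the $D=|V|(|V|-1)$ ordered pairs.

The rate $\lambda$ may depend on $\tau$. From now on the quantities of Section 2.2 refer to $T(\tau)$, and we write

$$
a=\lambda^l\tau .
$$

**Theorem 3.2 (Asymptotics for marked Poisson streams).** *Fix $H$, $V$ and $p$. Suppose that $\lambda=O(1)$ and $a\to\infty$ as $\tau\to\infty$. Then*

$$
\hat C/C\xrightarrow{p}1\qquad\text{and}\qquad Z\xrightarrow{d}N(0,1).
$$

*In particular, this holds for every constant rate $\lambda>0$, and for every rate bounded away from $0$ and $\infty$.*

The proof, in Appendix C, uses only the following two facts about the stream. They are proved in Appendix B.

**Lemma 3.3.** *Let $\lambda_0>0$. There are constants $K,\kappa>0$, depending only on $l,\delta,|V|$ and $\lambda_0$, such that for all $0<\lambda\le\lambda_0$ and $\tau\ge\delta$,*

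$$
E S_3\le Ka
\qquad\text{and}\qquad
P(C<\kappa a)\le\frac{2}{\kappa a}.
$$

The same bounds justify the confidence interval of [11], give a rate of convergence, and show that the condition $a\to\infty$ is necessary. The proof is in Appendix D.

**Proposition 3.4.** *Fix $H$, $V$ and $p$, and suppose that $\lambda=O(1)$ as $\tau\to\infty$.*

1. *Let $\hat\sigma^2=\frac{1-p}{p^2l^2}\sum_i\omega_i\eta_i^2$. If $a\to\infty$, then $P(|\hat C-C|\le z\hat\sigma)\to2\Phi(z)-1$ for every $z>0$.*
2. *If $a\to\infty$, then $\sup_x|P(Z\le x)-\Phi(x)|=O(a^{-1/2})$.*
3. *If $a\not\to\infty$, then $\limsup P(C=0)>0$, and both conclusions of Theorem 3.2 fail.*

*Remark (the rate).* The hypothesis in [11] reads "$\lambda>0$, and $\lambda=O(1)$". The proof there infers $\lambda\tau\to\infty$ from it, so the rate is implicitly kept away from zero, and Theorem 3.2 covers that case. If the hypothesis is instead read as allowing $\lambda\to0$, part 3 shows that Theorem 3.2 covers every case in which the conclusion is true.

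*Remark (the variance).* As in Appendix E of [11], $Z$ is normalized by the variance given the stream. The unconditional variance of $\hat C$ cannot be used in its place. For $l=1$ it equals $\lambda\tau/p$, whereas $E(\hat C-C)^2=(1-p)\lambda\tau/p$. The resulting statistic would have second moment $1-p$, which excludes a standard normal limit by Fatou's lemma.

## 4. Discussion

Working with $S_3$ rather than the largest local count also closes a gap. Statement (E.9) of [11] requires $P(\max_i\eta_i\le C_0)\to1$ for a constant $C_0$, while the supplement shows only that each individual $\eta_i$ is bounded in probability. For constant $\lambda$ and $l\ge2$, the required probability in fact tends to $0$. In the notation of Appendix B, each full cell independently has a fixed positive chance of containing exactly $h_1,\dots,h_{l-1}$ followed by $\lfloor C_0\rfloor+1$ copies of $h_l$. The first edge of such a cell lies in more than $C_0$ instances.

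The proof also makes little use of homogeneity. Suppose that the ordered pairs carry independent Poisson processes whose intensities, possibly time-dependent, lie in $[b\lambda/D,\lambda/D]$ for a fixed $b\in(0,1]$. The upper bound in Appendix B is unchanged. Cells are still good independently, each with probability at least $b^lq$, so Lemma 3.3 holds with $b^l\kappa$ in place of $\kappa$. Theorem 3.2 therefore holds for these streams too. They include the Poisson block models with fixed positive intensities that [11] examines by simulation. We have not treated growing vertex sets or unbounded rates.

## Appendix A. Proof of Lemma 3.1

The first bound is Chebyshev's inequality, since $\sigma^2/C^2=\frac{1-p}{p}S_2/S_1^2$.

For the second, write $Z=\sum_jX_j$, where $X_j=(\omega_j-p)\eta_j/\sqrt{p(1-p)S_2}$. The $X_j$ are independent and centered, and their variances $v_j$ sum to $1$. Since $E|\omega_j-p|^3\le p(1-p)$,

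$$
\sum_jE|X_j|^3\le\frac1{\sqrt{p(1-p)}}\,\frac{S_3}{S_2^{3/2}}. \tag{A.1}
$$

Let $G_j\sim N(0,v_j)$. It has the same first two moments as $X_j$, and $E|G_j|^3\le2v_j^{3/2}\le2E|X_j|^3$ by Jensen's inequality. The Taylor bound $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$ thus gives

$$
\big|Ee^{\mathrm isX_j}-Ee^{\mathrm isG_j}\big|\le|s|^3E|X_j|^3 .
$$

For complex numbers of modulus at most $1$ we have $|\prod x_j-\prod y_j|\le\sum|x_j-y_j|$. Hence

$$
\big|Ee^{\mathrm isZ}-e^{-s^2/2}\big|
=\Big|\prod_jEe^{\mathrm isX_j}-\prod_jEe^{\mathrm isG_j}\Big|
\le|s|^3\sum_jE|X_j|^3,
$$

and (A.1) completes the proof. ∎

## Appendix B. Proof of Lemma 3.3

Cut time into cells $I_j=((j-1)\delta,j\delta]$, and let $n=\lfloor\tau/\delta\rfloor$. The cells $I_1,\dots,I_n$ lie in $(0,\tau]$, and together with $I_{n+1}$ they cover it. Since $\tau\ge\delta$, we have $n\ge\tau/(2\delta)$ and $n+1\le2\tau/\delta$.

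*Upper bound.* Let $W_j$ be the number of edges of $T(\tau)$ with times in $I_{j-1}\cup I_j\cup I_{j+1}$. It is Poisson with mean at most $3\lambda\delta$, so $P(W_j=w)\le(3\lambda\delta)^w/w!$.

An instance through an edge in $I_j$ consists of $l$ of these $W_j$ edges. The edges in $I_j$ therefore contribute at most $W_j\binom{W_j}{l}^3$ to $S_3$. This is zero if $W_j<l$, and at most $W_j^{3l+1}$ otherwise. Summing over cells, and using $\lambda^w\le\lambda^l\lambda_0^{w-l}$ for $w\ge l$, we get

$$
ES_3\le\frac{2\tau}{\delta}\sum_{w\ge l}w^{3l+1}\frac{(3\lambda\delta)^w}{w!}
\le\lambda^l\tau\cdot\frac{2}{\delta\lambda_0^l}\sum_{w\ge l}w^{3l+1}\frac{(3\lambda_0\delta)^w}{w!}=:aK .
$$

The last series converges by the ratio test.

*Lower bound.* Identify the vertices of $H$ with $k$ vertices of $V$. Call a cell *good* if it contains exactly $l$ edges and their marks, in time order, are $h_1,\dots,h_l$. The cells $I_1,\dots,I_n$ are disjoint, so they are good independently, each with probability

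$$
q=e^{-\lambda\delta}\frac{(\lambda\delta)^l}{l!\,D^l}.
$$

Each good cell contains its own instance. Hence $C\ge B$, where $B\sim\mathrm{Binomial}(n,q)$ counts the good cells among these $n$. With $\kappa=e^{-\lambda_0\delta}\delta^{l-1}/(4\,l!\,D^l)$ we have $nq\ge2\kappa a$, and Chebyshev's inequality gives

$$
P(C<\kappa a)\le P\Big(B<\frac{nq}2\Big)\le\frac4{nq}\le\frac2{\kappa a}. \qquad ∎
$$

## Appendix C. Proof of Theorem 3.2

Choose $\lambda_0$ so that $\lambda\le\lambda_0$ for all large $\tau$, and let $A=\{C\ge\kappa a\}$. Put $R=S_3/C^{3/2}$ on $A$, and $R=0$ elsewhere. By Lemma 3.3,

$$
P(A^c)\le\frac2{\kappa a}\to0,\qquad ER\le\frac{Ka}{(\kappa a)^{3/2}}\to0. \tag{C.1}
$$

On $A$ we have $C\ge1$, so (2.1) shows that both $S_2/S_1^2$ and $S_3/S_2^{3/2}$ are at most $R$. Apply Lemma 3.1 conditionally on $T(\tau)$ when $A$ occurs, and take expectations:

$$
P\Big(\Big|\frac{\hat C}C-1\Big|>\epsilon\Big)\le P(A^c)+\frac{ER}{p\epsilon^2},
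\qquad
\big|Ee^{\mathrm isZ}-e^{-s^2/2}\big|\le2P(A^c)+\frac{|s|^3\,ER}{\sqrt{p(1-p)}}.
$$

Both right-hand sides tend to $0$ by (C.1). The first limit is consistency. The second gives $Z\xrightarrow{d}N(0,1)$ by Lévy's continuity theorem. ∎

## Appendix D. Proof of Proposition 3.4

We keep the notation of Appendix C.

*Part 1.* Given a stream for which $A$ occurs, $\hat\sigma^2/\sigma^2$ has mean $1$ and variance $\frac{1-p}{p}S_4/S_2^2$. This variance is at most $R/p$, because $S_4\le S_3\max_i\eta_i\le S_3S_2^{1/2}$. Hence

$$
P(|\hat\sigma^2/\sigma^2-1|>\epsilon)\le P(A^c)+\frac{ER}{p\epsilon^2}\to0 .
$$

The claim follows from Theorem 3.2 and Slutsky's theorem.

*Part 2.* The Berry–Esseen theorem [4, Chapter 7, Theorem 6.2] states that, for independent centered variables $X_j$ whose variances sum to $1$,

$$
\sup_x\Big|P\Big(\sum_jX_j\le x\Big)-\Phi(x)\Big|\le c_0\sum_jE|X_j|^3,
$$

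where $c_0$ is an absolute constant. Apply it conditionally on $T(\tau)$ when $A$ occurs. By (A.1) and (C.1),

$$
\sup_x|P(Z\le x)-\Phi(x)|\le P(A^c)+\frac{c_0\,ER}{\sqrt{p(1-p)}}=O(a^{-1/2}).
$$

*Part 3.* Pass to a sequence $\tau\to\infty$ along which $a\le M$ for some constant $M$. Then $\lambda\to0$. Fix an integer $r\ge2KM$, and cut $(0,\tau]$ into $r$ equal intervals. Their length is eventually at least $\delta$.

By Lemma 3.3 with horizon $\tau/r$, together with (2.1) and Markov's inequality, each interval contains an instance with probability at most $Ka/r\le1/2$. By independence, with probability at least $2^{-r}$ none of them does.

An instance not contained in one interval has an edge within $\delta$ of one of the $r-1$ cut points. Such an edge exists with probability at most $2r\delta\lambda\to0$. Thus $P(C=0)\ge2^{-r}-o(1)$ along the sequence. On the event $\{C=0\}$ we have $\hat C/C=Z=0$, which rules out both limits. ∎
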